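# Exponential random graphs with positive interactions are graphon models

Claude

*Autonomous unpublished manuscript*

## Summary

Nonparametric network analysis usually assumes that edges are independent given latent node positions, and exponential random graph models are the standard way to relax this assumption. We show that, for positive interactions, the relaxation is only apparent. Away from critical points, every such model in the dense scaling is within vanishing total variation distance of a model with independent node positions and conditionally independent edges. The approximation covers the entire network and holds at both high and low temperature. For Markov random graphs with interactions of either sign, the sign of one explicit coefficient determines whether the distance to the nearest graphon model tends to zero or to one.

## 1. Introduction

Suppose we observe the adjacency matrix $A$ of one undirected network on $n$ nodes. Neighborhood smoothing (Zhang et al., 2017), like most nonparametric methods, treats the $A_{ij}$ as independent given probabilities $P_{ij}=f(\xi_i,\xi_j)$. Zhang et al. motivate this form by exchangeability, and they close by naming dependent edges as a major challenge. These two points lead to a basic question: do the usual exchangeable models of dependent edges actually lie outside the graphon framework?

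**Definition 1.** A *graphon model* is the law of $A$ generated as follows. Draw a possibly random symmetric function $f:[0,1]^2\to[0,1]$ and, independently, independent uniform variables $\xi_1,\dots,\xi_n$. Then draw the edges independently with probabilities $f(\xi_i,\xi_j)$. For a law $\nu$ on graphs with $n$ nodes, $\Delta(\nu)$ is its total variation distance from the set of all graphon models.

By the Aldous–Hoover theorem (Aldous, 1981), graphon models are exactly the $n$-node marginals of infinite exchangeable graphs. Exchangeability of the $n$ observed nodes is a weaker property. Finite versions of the theorem apply only to subgraphs on $o(n^{1/2})$ nodes (Diaconis & Freedman, 1980; Volfovsky & Airoldi, 2016). Exponential random graph models are finitely exchangeable, but they are generally not consistent under sampling (Shalizi & Rinaldo, 2013). Lauritzen et al. (2018) study the restrictions that exact extendibility imposes.

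Existing comparisons between the two classes use weak metrics. With positive interactions, an exponential random graph is close in cut distance to a mixture of Erdős–Rényi graphs (Bhamidi et al., 2011; Chatterjee & Diaconis, 2013). Couplings that change $o(n^2)$ edges were obtained by Eldan & Gross (2018), Reinert & Ross (2019) and Winstein (arXiv:2601.14170). Such results do not control tests. Indeed, one network can suffice to distinguish an exponential random graph from its Erdős–Rényi limit (Bresler & Nagaraj, 2018).

In this paper we answer the question in total variation, allowing $f$ to depend on $n$. We construct graphons from about $n^2$ latent features and show that their laws are asymptotically determined by the distribution of four nodes. We then match this distribution to that of the exponential model. We also identify negative interactions that no graphon can imitate.

## 2. The graphon representation and its accuracy

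### 2.1. Exponential random graphs and their phases

Let $H_1$ be a single edge, and let $H_2,\dots,H_k$ be connected simple graphs with $e_l\ge2$ edges; put $e_1=1$. With $t(H,A)$ denoting homomorphism density, the model is
$$\nu_n(A)\propto\exp\Big\{n^2\sum_l\beta_l\,t(H_l,A)\Big\}.\tag{1}$$
Put
$$I(x)=x\log x+(1-x)\log(1-x),\qquad L(x)=\sum_l\beta_lx^{e_l}-I(x)/2 .$$

Let $p$ be a stationary point of $L$, and let $\sigma^2=p(1-p)$. The standardized edge $(A_{ij}-p)/\sigma$ takes the values $x_0=-p/\sigma$ and $x_1=(1-p)/\sigma$. When (1) is expanded in standardized edges, a graph $F$ with $v(F)\ge3$ vertices and $e(F)$ edges receives the coefficient
$$\theta_F=\sigma^{e(F)}\sum_l\beta_l\,\mathrm{inj}(F,H_l)\,p^{e_l-e(F)},\tag{2}$$
where inj counts injective homomorphisms.

We write $\wedge$ for two adjacent edges, $\parallel$ for two disjoint edges, $\triangle$ for the triangle, $\square$ for the four-cycle, and $\diamond$ for the four-cycle with one chord. Set
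$$w=\theta_\wedge,\qquad u=\theta_\parallel/2,\qquad\gamma=\theta_\triangle .$$

**Definition 2.** The point $p$ is *stable* if $w<1$ and $2w+u<1$; the second condition is equivalent to $L''(p)<0$. The *phase* $\nu_{n,p}$ is $\nu_n$ conditioned on all degrees lying within $\epsilon n$ of $np$ and all codegrees lying within $\epsilon n$ of $np^2$. Here $\epsilon>0$ is a sufficiently small constant.

### 2.2. Feature graphons

Our construction generalizes random intersection graphs (Karoński et al., 1999). There are finitely many types of feature. Type $j$ has an intensity $\rho_j$ and a finite set of labels with positive weights $\alpha_j(\omega)$.

1. Draw a Poisson number of features of type $j$, with mean $\rho_jn^2$.
2. Independently, each node joins each such feature with label $\omega$ with probability $\alpha_j(\omega)/n$, and otherwise stays out.
3. Two nodes in the same feature receive a *mark* recording its type and their two labels. Each pair also receives independent Poisson numbers of private marks, whose means are $\eta_0$ times those of the shared marks.
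4. A pair $e$ with mark counts $N_e$ forms an edge with probability $\Psi(N_e)$.

Given the numbers of features, the memberships of different nodes are independent and identically distributed. This is therefore a graphon model. We call it *regular* if $\eta_0>0$ and $\Psi$ is a $(0,1)$-valued function of the counts truncated at a fixed level.

### 2.3. Approximation in total variation

**Theorem 1.** *Suppose $\beta_2,\dots,\beta_k\ge0$ and $L''(p)<0$ at every global maximizer $p$ of $L$. Then $\Delta(\nu_n)\to0$.*

The interactions may be arbitrarily strong, and several phases may coexist. Theorem 1 follows from a result that allows coefficients of either sign.

**Theorem 2.** *Let $p$ be stable.*

*(i) If*
$$w>0,\qquad 2w^2+(1+w)u\ge0,\qquad\theta_\square+x\theta_\diamond\ge0\quad(x=x_0,x_1),\tag{3}$$
*then $\Delta(\nu_{n,p})\to0$.*

*(ii) If $w<0$, then $\Delta(\nu_{n,p})\to1$.*

In the Markov random graphs of Frank & Strauss (1986), every $H_l$ is a star or a triangle. Then $u=\theta_\square=\theta_\diamond=0$, and only the sign of $w$ matters.

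**Corollary 1.** *For a stable phase of a Markov random graph, $\Delta(\nu_{n,p})\to0$ if $w>0$, and $\Delta(\nu_{n,p})\to1$ if $w<0$. If $\sum_l|\beta_l|e_l(e_l-1)<2$, then $p$ is unique and stable, and the same conclusions hold for $\nu_n$.*

To our knowledge, these are the first total variation representations of exponential random graphs containing triangles by independent node variables. For sequences, the analogous fact is the classical extendibility of the Curie–Weiss model; see Liggett et al. (2007). The two-star model has an exact representation by auxiliary node variables, but those variables are dependent (Mukherjee & Xu, 2023).

Related work compares high-dimensional latent models with simpler laws. Brennan et al. (2020) compare intersection graphs with Erdős–Rényi graphs. Chételat & Wells (2019) expand Wishart laws. Hunter, Milojević and Sudakov (arXiv:2607.22480) bound likelihood ratios of geometric graphs through small subgraph counts. In our setting, neither of the two laws being compared is close to an Erdős–Rényi graph.

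## 3. Application to testing and edge probability estimation

Consider the edge–triangle model with triangle coefficient $\beta_2>-1/3$. Exclude its single critical point, $(\beta_1,\beta_2)=(\tfrac12\log2-\tfrac34,\tfrac9{16})$. Since $w=6\beta_2p\sigma^2$,
$$\Delta(\nu_n)\to0\quad(\beta_2\ge0),\qquad\Delta(\nu_n)\to1\quad(\beta_2<0).$$
Thus a test that has level $\alpha$ under every graphon model has power at most $\alpha+o(1)$ against a preference for closing triangles. An aversion to closing triangles can be detected consistently.

The representation also bears on the meaning of $P$. Let $U=(f-EA_{12})/\sigma$, viewed as an integral operator. By the Cauchy–Schwarz inequality,
$$(E\operatorname{tr}U^3)^2\le E\operatorname{tr}U^2\;E\operatorname{tr}U^4 .$$
Our graphons satisfy $nE\operatorname{tr}U^3\to\gamma$ and $E\operatorname{tr}U^4=O(n^{-2})$. When $\gamma\ne0$, the variance of $P_{ij}$ therefore stays bounded away from zero.

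On the other hand, all degrees and codegrees concentrate by Lemma 1 below. The average of any growing set of rows of $A$ then converges in mean square to the constant $p$. Neighborhood smoothing thus recovers the edge density of the exponential model, and not the probability matrix of the equivalent graphon model.

## 4. Discussion

For dense networks with positive interactions, conditional independence of edges has no testable content by itself. The content lies in the smoothness or rank restrictions placed on $f$.

Our results leave open the critical points, the boundary $w=0$, and sparse networks. We do not claim that the last two conditions in (3) are necessary, and we give no rate of convergence.

## 5. Proofs

We first study a class of Gibbs laws that contains all stable phases (Lemmas 1–4). We then show that this class is almost preserved as features arrive (Lemma 5). Finally, we match four-node moments (Lemmas 6 and 7). The idea of tracking a Markov process by a Gibbs family goes back to Yau (1991) and Brigo et al. (1999). Our integration by parts is in the spirit of Chatterjee (2007).

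### 5.1. Local Gibbs laws

Let the pairs $e$ carry states $Y_e$ in a fixed finite alphabet. Let $\pi$ be a distribution with full support on this alphabet, and let $\pi^\otimes$ be the product law. Choose an orthonormal basis $\chi_1,\dots,\chi_r$ of the mean-zero functions in $L_2(\pi)$, depending smoothly on $\pi$. Put $X_e^c=\chi_c(Y_e)$, $X_e=(X_e^c)_c$ and $X_{ii}=0$.

A *pattern* $F$ is a graph without isolated vertices whose edges have colors in $\{1,\dots,r\}$. For a copy of $F$ on the $n$ nodes, put $X_F=\prod_eX_e^{c(e)}$. Let $t_F$ be the average of $X_F$ over all copies, and let $\tau_F=Et_F$. For $v(F)=3,4$, the *scaled moments* are
$$m_F=n^{v(F)-2}\tau_F .$$
We regard $a=m_\wedge$ and $b=m_\parallel$ as symmetric $r\times r$ matrices. Also define
$$Z=n\operatorname{avg}_eX_e,\qquad d_i=n^{-1}\sum_kX_{ik},\qquad s_{ij}=n^{-1}\sum_kX_{ik}X_{jk}^{\mathrm T}\quad(i\ne j).$$
Let $M$ be the largest absolute coordinate among all $d_i$ and $s_{ij}$.

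Consider Hamiltonians of the form
$$H=n^{-1}\theta_0^{\mathrm T}\sum_eX_e+\sum_{3\le v(F)\le v_0}\theta_F\,n^{2-v(F)}\sum_{\text{copies}}X_F .\tag{4}$$
Now $w$ and $u$ are symmetric matrices, and stability means $w\prec I$ and $2w+u\prec I$. All bounds below are uniform over compact sets of stable parameters $(\pi,\theta)$. A quantity is *negligible* if it is $O\{\exp(-n^c)\}$ for some $c>0$.

Let $h_e=\partial H/\partial X_e$ be the local field, and put
$$\zeta=\max_c\{\operatorname{tr}(X^c/n)^4\}^{1/4}\le(M^2+C/n)^{1/4}.$$
Writing $\gamma(\cdot)$ for the linear map given by the triangle coefficients, we have
$$h_{ij}=w(d_i+d_j)+\gamma(s_{ij})+O(M^2+\zeta+n^{-1}).\tag{5}$$
To see this, consider a term with at least two vertices besides $i,j$. If two of those vertices are adjacent, the term is bounded by $C\max_c\|X^c\|_{\rm op}/n\le C\zeta$. Otherwise it factors into at least two degrees or codegrees. Both statements hold up to $O(n^{-1})$.

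**Lemma 1.** *There is $\epsilon>0$ such that, under $e^H\pi^\otimes$ conditioned on $M\le\epsilon$, the event $M>n^{-1/5}$ has negligible probability.*

*Proof.* Rotate the basis so that $w$ is diagonal; this changes $M$ by a bounded factor. We work on $\{M\le4\epsilon\}$ and bound $\zeta$ first.

Let $n\xi$ be the largest Frobenius distance of a matrix $X^c$ from the ball $\{\|\cdot\|_{\rm op}\le C_0n^{1/2}\}$. For large $C_0$, we have $\pi^\otimes(\xi=0)\to1$. The function $n\xi$ is convex and Lipschitz, so Talagrand's inequality (Ledoux, 2001, Chapter 4) gives
$$\pi^\otimes(\xi>x)\le C\exp(-cn^2x^2).$$
Also $\zeta\le\xi+Cn^{-1/4}$.

Every pattern with at least three edges satisfies
$$|t_F|\le C\epsilon^{1/2}\xi^2+Cn^{-1/2}.\tag{6}$$
There are three cases.

- If $F$ has a vertex of degree at least three, sum over that vertex and apply the Cauchy–Schwarz inequality. This gives $t_F^2\le C(M\zeta^4+1/n)$.
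- If $F$ has a triangle as a component, apply Hölder's inequality for Schatten norms and split the eigenvalues at $2C_0n^{1/2}$. This gives $|t_F|\le C(\zeta\xi^2+n^{-1/2})$.
- Any other union of paths and cycles has $|t_F|\le C(\zeta^3+1/n)$.

The remaining part of $H$ is
$$H_{(2)}=n^2\big\{\tfrac12\operatorname{avg}_i(d_i-\bar d)^{\mathrm T}w(d_i-\bar d)+\tfrac14\bar d^{\mathrm T}(2w+u)\bar d\big\}+O(n).$$
Let $Q$ be the same quadratic form with both matrices replaced by $I$. Stability gives $H_{(2)}\le(1-2\delta)Q+O(n)$ for some $\delta>0$.

Fix a value of $(d_i)$ with coordinates at most $4\epsilon$ in absolute value. Chernoff's bound for $\sum_{i<j}(d_i+d_j-\bar d)^{\mathrm T}X_{ij}$ shows that this value has probability at most $\exp\{-(1-C\epsilon)Q\}$. There are $\exp\{O(n\log n)\}$ possible values. Hence, for small $\epsilon$, the integral of $\exp\{(1+\delta)H_{(2)}\}$ over $\{M\le4\epsilon\}$ is at most $\exp(Cn\log n)$.

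By Hölder's inequality and (6), the set $\{M\le4\epsilon,\ \xi>x\}$ has $e^H\pi^\otimes$-mass at most $\exp(Cn^{3/2}-cn^2x^2)$. The configurations typical under $\pi^\otimes$ have mass at least $\exp(-Cn^{3/2})$. Therefore $\zeta\le Cn^{-1/4}$ outside a set of relative mass $\exp(-n^{3/2})$.

To bound $M$, put $\Phi=\sum_y\cosh(n^{1/2}y)$, where $y$ runs over the coordinates defining $M$. Let $G=\{\Phi\le\exp(2\epsilon n^{1/2})\}$. For large $n$,
$$\{M\le\epsilon\}\subset G\subset\{M\le4\epsilon\}.$$
Let $\mathcal A$ be the generator that resamples each pair at unit rate from its conditional law under $e^H\pi^\otimes$.

The averages over $k$ of $|d_k|$ and $|s_{ik}|$ are $O(\zeta)$. So on $G\cap\{\zeta\le Cn^{-1/4}\}$, equation (5) gives
$$\mathcal Ay=-\lambda_yy+O(M^2+n^{-1/4}),$$
where $\lambda_y=1-w_{cc}$ for a degree of color $c$ and $\lambda_y=2$ for a codegree.

Each $y$ makes jumps of size $O(1/n)$ at rate $O(n)$. Hence
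$$\mathcal A\cosh(n^{1/2}y)\le n^{1/2}\sinh(n^{1/2}y)\,\mathcal Ay+C\cosh(n^{1/2}y).$$
Suppose $M\ge C_1n^{-1/4}$ with $C_1$ large. Each coordinate with $|y|\ge M/2$ then contributes at most $-2\cosh(n^{1/2}y)$, and the others contribute $o(\Phi)$ in total. Thus $\mathcal A\Phi\le-\Phi+\exp(Cn^{1/4})$.

Now suppress all moves that leave $G$. This only decreases $\mathcal A\Phi$, and it makes the law conditioned on $G$ stationary. The set where $\zeta>Cn^{-1/4}$ contributes negligibly, since $\Phi\le\exp(2\epsilon n^{1/2})$ on $G$. Hence $E(\Phi\mid G)\le\exp(Cn^{1/4})$, and Markov's inequality completes the proof. ∎

A *local Gibbs law* is a law proportional to $g\,e^H\pi^\otimes$, where the cutoff $g$ is invariant under node permutations and satisfies
$$1(M\le\epsilon')\le g\le1(M\le\epsilon)$$
for some constant $\epsilon'>0$. By Lemma 1, changing $g$ has a negligible effect, and $\max_e|h_e|\le Cn^{-1/10}$ outside a negligible event.

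A stable phase is a binary local Gibbs law. Its coefficients are those in (2) up to $O(1/n)$, and its $\theta_0$ is bounded.

### 5.2. Moments of local Gibbs laws

Call $F$ *exceptional* if it is the disjoint union of a single edge $F_0$ and a three-vertex pattern $T$. Put $\lambda(F)=2$ in that case, and $\lambda(F)=\min\{v(F)-2,3\}$ otherwise.

**Lemma 2.** *Under a local Gibbs law, the following hold.*

*(a) For large $n$, $\|t_F\|_2\le n^{-cv(F)}$, uniformly over $2\le v(F)\le5\log n/\log\log n$.*

*(b) For fixed $F$, $\tau_F=O(n^{-\lceil v(F)/3\rceil})$.*

*(c) For fixed $F$, $\operatorname{sd}(t_F)=O(n^{-1-\lambda(F)/2})$.*

*(d) For exceptional $F$, $\operatorname{sd}(t_F-\tau_Tt_{F_0})=O(n^{-9/4})$ and $\tau_F=\tau_T\tau_{F_0}+o(n^{-2})$.*

*Proof.* (a) Write $v=v(F)$. Two random copies of $F$ share at least $v/2$ vertices with probability at most $(Cv^2/n)^{v/2}$. Otherwise their product contains $l=\lceil v/4\rceil$ edges that occur only once.

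Condition on all other pairs. Outside a negligible event, these $l$ edges have density proportional to $e^h$ with respect to the product law. Here $|h|\le Cln^{-1/10}$, and each term of $h$ involves at most $D=v_0^2$ edges. Powers $h^i$ with $i<l/D$ are orthogonal to the product of the $l$ basis functions. The conditional expectation of the product of the two copies is therefore at most $C^{v^2}(Cln^{-1/10})^{l/D}$. Since $C^{v^2}=n^{o(v)}$, part (a) follows.

(b) Fix an edge $e$ of $F$ and call its endpoints the roots. Let $t_F^*$ be obtained from $t_F$ by replacing the factor at $e$ by its conditional mean given all other pairs. Then $Et_F^*=\tau_F$. Outside a negligible event, the conditional mean of $X_e$ is a smooth function of $h_e$ of the form $h_e+O(|h_e|^2)$. Expand it to a high fixed order.

Each resulting term multiplies $X_{F-e}$ by monomials of $h_e$ and averages over the non-root vertices. Let $j$ be the number of coincidences among these vertices, plus the number of factors $\theta_0/n$. The term has weight $O(n^{-j})$. After re-expanding products of basis functions on repeated edges, we obtain a finite sum
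$$t_F^*=\sum O(n^{-j})\,t_{F'}+O_{L_2}(n^{-20}),\tag{7}$$
with deterministic coefficients. The empty pattern, for which $t_{F'}=1$, is allowed.

An edge survives in $F'$ if one of its endpoints is neither a root nor involved in a coincidence. This has two consequences.

- If $j\ge1$, then $v(F')\ge v(F)-2-j$.
- If $j=0$, then $v(F')>v(F)$, apart from terms that reproduce $F$. These act on the color of $e$ by $w$ when $e$ is pendant, and by $2w+u$ when $e$ is an isolated edge.

Take expectations and move the reproducing terms to the left, using the invertibility of $I-w$ and $I-2w-u$. Their $O(1/n)$ corrections count as terms with $j=1$.

Now iterate, accumulating $j$. The quantity $v+3j$ never decreases, and $v+4j$ increases strictly. After boundedly many steps, every remaining nonempty term is as small as any prescribed power of $1/n$, by (a). Every empty term has $3j\ge v(F)$. This proves (b).

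(c) Let $t_{F,e}$ be the average of $X_{F-e}$ with the roots held fixed. In its square, a term with $j$ coincidences has at least $2v-4-2j$ vertices. It has at least one more if $j=0$ and $e$ is not isolated. By (b),
$$\|t_{F,e}\|_2=O(n^{-\lambda(F)/2}).$$
The bound is $O(n^{-3/2})$ whenever $v\ge5$ and $e$ is not isolated.

Any bounded symmetric function $\phi$ is affine in $X_e$; write $\nabla_e\phi$ for its coefficient. Conditioning on the other pairs gives
$$\operatorname{cov}(t_F-t_F^*,\phi)=E\big\{t_{F,e}\operatorname{cov}(X_e^{c(e)},X_e\mid\text{rest})\,\nabla_e\phi\big\}.\tag{8}$$

Every nonempty term in (7) satisfies $\lambda(F')+2j\ge\lambda(F)$. The only case to check is $v(F)=5$, $j=1$ and $v(F')=2$. There the two untouched vertices form an isolated edge of $F$, so $F$ is exceptional. Iterating as in (b) yields
$$|\operatorname{cov}(t_F,\phi)|\le Cn^{-\lambda(F)/2}\|\nabla_e\phi\|_2+O(n^{-10}).\tag{9}$$
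Since $\|\nabla_et_F\|_2=O(n^{-2-\lambda(F)/2})$, part (c) follows.

(d) Let $\phi=t_F-\tau_Tt_{F_0}$. Its gradient is $O(n^{-2})$ times a sum of $t_T-\tau_T$ and other terms, each of $L_2$ norm $O(n^{-3/2})$. Applying (9) to both parts of $\phi$ gives $\operatorname{var}\phi=O(n^{-9/2})$. Finally, $\tau_F=E(t_Tt_{F_0})+O(n^{-3})$ by (b), and $\operatorname{cov}(t_T,t_{F_0})=O(n^{-5/2})$ by (c). ∎

**Lemma 3.** *(a) If $EZ\to0$, then*
$$a=w(I-w)^{-1}+O(n^{-1}),\qquad m_\triangle=\gamma+O(n^{-1}),\qquad(I-2w-u)(2I+4a+b)=2I+o(1).\tag{10}$$
*For a binary alphabet, with $\kappa=x_0+x_1$, we also have*
$$m_\square=\theta_\square+2a^2+2\gamma^2+o(1),\qquad m_\diamond=\theta_\diamond+2a\gamma+\kappa\gamma^2+o(1).\tag{11}$$

*(b) If $v(F)\ge5$ and $F$ is not exceptional, then for a common $\pi$,*
$$n^2|\tau_F(\theta)-\tau_F(\theta')|=O(|w-w'|+|\gamma-\gamma'|+n^{-1/2}).$$

*Proof.* For $v(F)=3$, the only terms of order $1/n$ in the expectation of (7) are the reproducing term and $\theta_F/n$. This gives the first two identities in (10).

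Next apply (8) to a single edge, with $\phi$ a coordinate of $Z/n$. By Lemma 2(c), only the reproducing terms contribute, so $(I-2w-u)\operatorname{cov}Z=2I+o(1)$. Direct expansion gives $\operatorname{cov}Z=2I+4a+b+o(1)$, proving (10).

For (11), we record three consequences of (7) and Lemma 2(b).

- A six-vertex pattern with a component of at least four vertices has moment $O(n^{-3})$. Choose $e$ in that component; one coincidence cannot then remove three vertices.
- A connected five-vertex pattern has moment $O(n^{-3})$ unless it consists of two three-vertex patterns sharing a vertex. Choose $e$ pendant or on a cycle; only in the stated case can one coincidence remove two vertices.
- If $F$ is a three-vertex pattern $T$ with a path of length two attached, its last edge gives $(1-w)\tau_F=w\tau_T/n+O(n^{-3})$. Hence $n^2\tau_F=a\,m_T+o(1)$.

Now expand the cycle $1234$ at the edge $12$, using $X_e^2=1+\kappa X_e$. The terms with $j=0$, $1$ and $2$ contribute, respectively,
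$$2wa^2,\qquad2wa+2\gamma^2,\qquad\theta_\square .$$
With the chord $13$ added, they contribute
$$wa\gamma,\qquad w\gamma+\gamma(a+\kappa\gamma),\qquad\theta_\diamond .$$
Since $w(1+a)=a+o(1)$, we obtain (11).

For (b), differentiate along the segment from $\theta$ to $\theta'$, which is stable. Each derivative of $n^2\tau_F$ is the covariance of $n^2t_F$ with a statistic in (4). By Lemma 2(c), $n^2t_F$ has standard deviation $O(n^{-1/2})$. The three-vertex statistics have standard deviation $O(n^{1/2})$, and all the others have standard deviation $O(1)$. ∎

The next lemma shows that bounded moments keep the parameters bounded and stable.

**Lemma 4.** *Let $v_0=4$ and fix $B$. There is a compact stable set $\Theta_B$ with the following property. For any compact stable set $\Theta'$ and all large $n$, a parameter in $\Theta'$ belongs to $\Theta_B$ whenever*
$$\min\pi\ge1/B,\qquad\max_F|m_F|\le B,\qquad|EZ|\le n^{-1/2},\qquad a,b\succeq-I/10 .$$

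*Proof.* Call a bound *admissible* if, up to $o(1)$, it depends only on $B$ and the alphabet. By (10), $(w,u,\gamma)$ lies in an admissible compact stable set. Compare $\theta$ with the parameter that has the same $(w,u,\gamma)$ and all other coordinates zero. Lemmas 2 and 3(b) then show that $n^2\tau_{F'}$ is admissibly bounded for each fixed $F'$ with $v(F')\ge4$.

Let $F$ be a connected pattern on a set $K$ of four nodes. For $i,j\in K$, put $\ell_{ij}=w(d_i+d_j)+\gamma(s_{ij})$, with the sums restricted to nodes outside $K$. We evaluate
$$J=n^2E\prod_{e\in F}(X_e-\ell_e)^{c(e)}$$
in two ways.

First expand the product, which has at least three factors. Terms without coincidences have at least four vertices, and terms with one coincidence are nonempty. So $J$ is admissibly bounded, as is $nE(X_e-\ell_e)$.

Second, condition on all pairs not inside $K$. Outside a negligible event, the conditional density is proportional to $\exp(\sum_Sh_SX_S)$, summed over colored edge sets $S$ inside $K$. For $|S|\ge2$, we have $h_S=n^{2-v(S)}(\theta_S+\varepsilon_S)$. Here $\varepsilon_S$ is bounded and tends to zero in $L_2$, by Lemma 2(b).

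Joint cumulants of distinct edges vanish under product laws. Expanding in the couplings with $|S|\ge2$ therefore gives the following conditional cumulants for a set $S$ of at least two edges, with errors measured in $L_2$:
$$n^{-1}\{\theta_S+o(1)\}\quad(v(S)=3),\qquad n^{-2}\{\theta_S+O(|w|^2+|\gamma|^2)+o(1)\}\quad(v(S)=4).$$
The conditional mean of $X_e-\ell_e$ is $O(|h_e-\ell_e|+|h_e|^2+1/n)$. It is uniformly $o(1)$, and it is $O(1/n)$ in $L_2$ by Lemma 2(b).

Apply the moment–cumulant formula. Partitions with three or more blocks contribute $o(1)$ to $J$, and partitions with two blocks contribute an admissible amount. Hence $J-\theta_F$, and therefore $\theta_F$, is admissibly bounded.

Finally, $EZ=nEh_e+O(nE|h_e|^2)$. Every term in this identity other than $\theta_0$ is now admissibly bounded, so $\theta_0$ is too. ∎

### 5.3. Adding features preserves the Gibbs form

Consider the following process, started from a product law and run for time $T\le3\log^2n$. At rate $n^2\lambda_k$, where $\lambda_k\le C^k/k!$, a uniformly random ordered $k$-tuple of nodes is chosen. An array of Markov kernels is drawn independently of the state, and each pair in the tuple is updated independently by its kernel. The rates and kernels may change at boundedly many times.

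**Lemma 5.** *Suppose the one-pair marginal $\pi_t$ stays bounded below, the scaled moments relative to $\pi_t$ stay bounded, and $a,b\succeq0$. Then the law at time $T$ is within $o(1)$ in total variation of a local Gibbs law with $\pi=\pi_T$, $v_0=4$ and parameters in a compact stable set. The two four-node marginals differ by $O(n^{-3})$.*

*Proof.* Discard all moves with $k>k_0=4\log n/\log\log n$. This changes the law by $o(1)$ and its four-node marginals by $O(n^{-3})$. Let $\mathcal L$ be the resulting generator.

Let $\mathcal S$ be the span of the constants and the $t_F$ with $v(F)\le4$. This space does not depend on $\pi$, and $\mathcal L\mathcal S\subset\mathcal S$ because updates act separately on each pair. Under any local Gibbs law,
$$\|\phi\|_\infty\le Cn^9\|\phi\|_2\qquad(\phi\in\mathcal S).\tag{12}$$
Indeed, the conditional law inside four nodes is bounded below outside a negligible event. This bounds the coefficients of the four-vertex $t_F$ by $Cn^4\|\phi\|_2$. Subtract those terms and repeat with three nodes and then two.

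Choose a compact stable set whose interior contains the set $\Theta_B$ of Lemma 4 and the initial parameter $\theta=0$. Take $\epsilon$ from Lemma 1 for this set. Let $g_t$ be a Lipschitz function of $M$, computed relative to $\pi_t$, that equals one below $\epsilon/2$ and zero above $\epsilon$.

Let $q_0$ be the local Gibbs law with $\theta=0$; it differs negligibly from the initial law. Let $\mu_t$ be its evolution. Define $q_t=g_te^{\phi_t}$, with $\phi_t\in\mathcal S$, by requiring $q_t$ and $\mu_t$ to agree on $\mathcal S$.

The Jacobian of these equations is nonsingular by (12). The implicit function theorem thus continues the solution, as a locally Lipschitz function of $t$, while the parameter stays in the chosen set. Lemma 4 confines it to $\Theta_B$, so the solution exists up to time $T$.

We claim that
$$q_t\mathcal L=(\phi'+\varepsilon)q_t+\varrho,\qquad\phi'\in\mathcal S,\quad\|\varepsilon\|_2\le n^{-1/5},\quad\|\varrho\|_{\rm TV}\le n^{-20}.\tag{13}$$
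The outflow is a constant multiple of $q_t$. At a state $y$ with $M\le2n^{-1/5}$, the inflow from a move with kernels $P_e$ is
$$q_t(y)\sum_{y'}e^{H(y')-H(y)}\prod_e\frac{\pi_t(y'_e)P_e(y'_e,y_e)}{\pi_t(y_e)} .$$
Here $|H(y')-H(y)|\le Ck_0^2n^{-1/10}$. Replace the exponential by a Taylor polynomial of fixed degree with relative error at most $n^{-30}$. Its monomials involve boundedly many pairs, and their absolute coefficients sum to at most $(\log n)^C$.

After summing over $y'$, each pair of the tuple not involved in a given monomial contributes a factor $1+b_e^{\mathrm T}X_e$, with $b_e$ bounded. Summing over moves therefore expresses the inflow as $n^2q_t\sum_Fc_Ft_F$, where $v(F)\le k_0+C$ and
$$\sum_{v(F)=v}|c_F|\le(\log n)^{C+v}C^{v^2}.$$
This polynomial is bounded by $\exp(\log^2n)$, so the states with $M>2n^{-1/5}$ carry negligible mass under it. They also carry negligible mass under $q_t\mathcal L$, by Lemma 1.

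By Lemma 2(a), the patterns with more than a large fixed number of vertices contribute $O(1/n)$ in $L_2$. By Lemma 2(c) and (d), each remaining $n^2t_F$ is within $O(n^{-1/4})$ of $\mathcal S$. This proves (13).

The derivative of $g_t$ is supported on a set of negligible mass. Hence
$$\dot q_t-q_t\mathcal L=(\phi-\varepsilon)q_t+\varrho',\qquad\phi\in\mathcal S,\quad\|\varrho'\|_{\rm TV}\le2n^{-20}.$$
The left side annihilates $\mathcal S$, because $q_t$ and $\mu_t$ agree on $\mathcal S$ and $\mathcal L\mathcal S\subset\mathcal S$. Integrating $\phi$ against it and using (12) gives $\|\phi\|_2=O(n^{-1/5})$. Markov kernels contract total variation, so
$$\|q_T-\mu_T\|_{\rm TV}\le\int_0^T\|\dot q_t-q_t\mathcal L\|_{\rm TV}\,dt=O(n^{-1/5}\log^2n).\qquad∎$$

### 5.4. Matching the four-node moments

We return to binary edges. There are seven four-vertex patterns: $\parallel$, the three-star, the path, the paw (a triangle with a pendant edge), $\square$, $\diamond$ and the complete graph.

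Let $\mathcal C\subset\mathbb R^7$ be the closed convex cone generated by their densities $t(F,K)$. Here $K$ ranges over symmetric kernels on finite probability spaces with values in $(x_0,x_1)$.

**Lemma 6.** *The cone $\mathcal C$ contains every vector $z$ with $z_\parallel\ge0$ and $z_\square+xz_\diamond\ge0$ for $x=x_0,x_1$.*

*Proof.* We exhibit generators, rescaling each density vector as $\varepsilon\to0$ unless stated otherwise.

- The constant kernel $\varepsilon$ gives the positive $\parallel$ axis.
- The kernel $\varepsilon\{g(\omega)+g(\omega')\}$, with $Eg=0$ and $Eg^3=\pm1$, gives both directions of the star axis.
- With uniform signs $s$ as labels, $\varepsilon(s+s'\pm ss')$ gives both directions of the path axis.
- For the paw, give total mass $\delta$ to uniform pairs of signs $(s,z)$, and mass $1-\delta$ to a label $*$. Let $K=\varepsilon s\,1(s=s')zz'$ between sign pairs, $K=\pm\varepsilon\delta^{1/2}s$ between $(s,z)$ and $*$, and $K(*,*)=0$. The paw density is $\pm\varepsilon^4\delta^{7/2}(1-\delta)/4$. The cycle density is $O(\varepsilon^4\delta^4)$, and all other densities are $O(\varepsilon^5)$. Let $\varepsilon\to0$ and then $\delta\to0$.
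- For the complete graph, fix a small $\varepsilon$ and take $K=\varepsilon(-1)^{Q(\omega+\omega')}$, where $Q$ is a nondegenerate quadratic form on $\mathbb F_2^{2l}$. Since $\sum_{i<j\le4}Q(\omega_i+\omega_j)=Q(\sum_i\omega_i)$, its density is $\pm\varepsilon^62^{-l}$, and both signs occur. The kernel has constant degree and all its eigenvalues are $\pm\varepsilon2^{-l}$, so the other six densities are $O(4^{-l})$. Let $l\to\infty$.

Finally, take $K=x\{1(\omega=\omega')-1/s\}$ on $s$ equally likely labels, with $x=x_0$ or $x_1$. Then $t(\parallel,K)=0$ and $t(\diamond,K)/t(\square,K)=x(1-2/s)$. Let $s\to\infty$. Since $x_0x_1=-1$, these are the two remaining extreme rays, modulo the four lines already obtained. ∎

**Lemma 7.** *Let $0<p\le1/2$. Let $m_F$, for $v(F)=3,4$, be numbers with $a=m_\wedge>0$ and $m_\parallel>0$. Write $\gamma=m_\triangle$, and suppose*
$$m_\square-2a^2-2\gamma^2+x(m_\diamond-2a\gamma-\kappa\gamma^2)>0\qquad(x=x_0,x_1).\tag{14}$$
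*Then some regular feature graphon has edge density $p$ and scaled moments $m_F+O(1/n)$.*

*Proof.* We first compute the moments of a general feature graphon. The law of $N_e$ does not depend on $n$. Put $\psi=(\Psi-E\Psi)/\sigma$, and let $D_e$ be the difference operator that adds a given mark at $e$.

Adding a feature acts by $\prod_e(1+D_e)$, and these operators commute. Thus $\tau_F$ is obtained by applying
$$\exp\Big(\sum_{S\subset F,\ |S|\ge2}n^{2-v(S)}\sum_j\rho_j\int\prod_{e\in S}D_e\;d\alpha_j^{\otimes v(S)}\Big)\tag{15}$$
to $\prod_e\psi(N_e)$ and then averaging over independent $N_e$. Any term that leaves an edge of $F$ untouched vanishes. Hence the scaled moments converge at rate $1/n$.

Let $K_j(\omega,\omega')=E\,D\psi$ be the mean effect of a mark, and put $\langle F\rangle=\sum_j\rho_j\int\prod_{e\in F}K_j\,d\alpha_j^{\otimes v(F)}$. The limit is $\langle F\rangle$ for $F=\wedge,\triangle,\parallel$. For the other patterns, it also includes a term for each cover of $F$ by two three-vertex patterns. In particular, the limits for $\square$ and $\diamond$ are
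$$\langle\square\rangle+2\langle\wedge\rangle^2,\qquad\langle\diamond\rangle+2\langle\wedge\rangle\langle\triangle\rangle+R.\tag{16}$$
Here $R$ comes from two triangles sharing the chord, and it carries a second difference of $\psi$ on that chord.

*Step 1: triangles and wedges.* Suppose first that $\gamma\ne0$. We choose a $\{0,1\}$-valued kernel $\Gamma$ of constant degree on equally likely labels, indexed by a prime $s\to\infty$.

If $\gamma>0$, take $\Gamma=1(\omega=\omega')$ on $s$ labels. If $\gamma<0$, take the collinearity graph of a generalized quadrangle of order $(s,s^2)$ (Payne & Thas, 1984). This graph has $(s+1)(s^3+1)$ vertices and degree $s(s^2+1)$. Its other eigenvalues are $s-1$ and $-(s^2+1)$, with multiplicities $s^2(s^2+1)$ and $s(s^2-s+1)$.

In both cases the density satisfies $\bar\Gamma\sim1/s$. Moreover, the operator $B=\Gamma-\bar\Gamma$ has an eigenvalue $\lambda$ of the same sign as $\gamma$ such that
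$$\|B^2-\lambda\Gamma\|_2=o(|\lambda|\bar\Gamma^{1/2}),\tag{17}$$
where the norm is that of kernels in $L_2$.

Let $\mu=-\log(1-p)$. The first feature type uses these labels with equal weights. Its total weight $W$ and intensity $\rho$ satisfy $\rho W^2\bar\Gamma=\mu$. Let $N'$ count all its marks on a pair, and let $N$ count those with $\Gamma=1$.

The second type has labels $\pm1$, each of weight $s/2$, and intensity $a/s$. Let $N''$ be the sum of $(\omega+\omega')/s$ over its marks on the pair. For small $\eta>0$ and $k=(1-\eta)x_1$, put
$$\Psi=\eta p+(1-\eta)1(N\ge1)+\sigma\{N''-k\bar\Gamma(N'-EN')\}.$$

The term in braces is a centered compound Poisson variable with jumps $O(1/s)$ and intensity $O(s)$. All weights are polynomial in $s$. Clipping $\Psi$ to $[\eta p/2,1-\eta p/2]$ therefore changes the limiting moments by amounts exponentially small in $s$.

Before clipping, $K_1=kB$ and $K_2=(\omega+\omega')/s$. Hence $\langle\wedge\rangle=a$ and $\langle\parallel\rangle=0$. Choose $W$ so that $\langle\triangle\rangle=\gamma$. By (17), $\mu k^3W\lambda\to\gamma$. The only nonzero mean second difference is $-k$, arising from two marks with $\Gamma=1$. Using (17) again,
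$$\langle\square\rangle\to\frac{\gamma^2}{\mu k^2},\qquad\langle\diamond\rangle\to\frac{\gamma^2}{\mu k},\qquad R\to-\frac{\gamma^2}{k}.$$

Let $z$ be the target four-vertex vector minus that of this model. As $s\to\infty$ and then $\eta\to0$, we have $z_\parallel\to m_\parallel>0$. By (16), $z_\square+xz_\diamond$ tends to the left side of (14) plus
$$\gamma^2\quad(x=x_0),\qquad\gamma^2\Big\{1+\frac1p-\frac1{\mu(1-p)}\Big\}\quad(x=x_1).$$
The second quantity is positive because, for $p\le1/2$,
$$\mu>p+p^2/2+p^3/3\ge p/(1-p^2).$$
By Lemma 6, $z$ lies in the interior of $\mathcal C$ for small $\eta$ and large $s$.

If $\gamma=0$, use both versions of the first type, each supplying half of $\mu$, with triangle contributions $\pm\delta$. They change (16) by $O(\delta^2)$. So $z$ is again interior when $\delta$ is small.

Three adjustments are available. We may add a constant to $\Psi$. For a triangle type and for the wedge type, we may also multiply the weights by $l$ and the intensity by $l^{-2}$. This preserves the law of $N_e$ and multiplies that type's three-vertex contributions by $l$. Together, the adjustments move $(p,a,\gamma)$ with nonsingular derivative. We use them to remove the clipping errors in these three quantities, and then fix $s$ and $\eta$.

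*Step 2: the remaining moments.* Since $z$ is interior, we can write $z_F=\sum_ic_i\,t(F,K^{(i)})$ with $c_i>0$ and with density vectors spanning $\mathbb R^7$.

For each $i$, add a type with the labels of $K^{(i)}$, total weight $V$ and intensity $c_iV^{-4}$. If a pair has exactly one mark of these new types, replace $\Psi$ by the corresponding value of $p+\sigma K^{(i)}$. If it has several, use $p$.

As $V\to\infty$, the new marks have probability $O(V^{-2})$, and their three-vertex terms in (15) are $O(V^{-1})$. In the limit, their only effect is to add $\sum_ic_i\,t(F,K^{(i)})$ to the four-vertex moments. Truncating the counts at a high level and adding private marks with small $\eta_0$ makes the model regular, at an arbitrarily small further cost.

Consider the map from the three adjustments and the $c_i$ to the density and the nine limiting moments. Its limit takes the target value with surjective derivative. The approximating maps are continuous and converge uniformly near that point. By Brouwer's theorem, a sufficiently close one also takes the target value. ∎

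### 5.5. Proofs of the main results

*Proof of Theorem 2(i).* Passing to the complement graph preserves the class of binary local Gibbs laws, condition (3) and $\Delta$. We may therefore assume $p\le1/2$.

Increase $u$ and $\theta_\square$ in (4) by a small $\delta>0$. By Lemma 2(c), the corresponding statistics have bounded variance along the way. The law thus changes by $O(\delta)$ in total variation. Call the new law $\nu$; it suffices to show that $\Delta(\nu)\to0$.

By Lemma 2(b), its edge density is $p_n=p+O(1/n)$. Recenter at $p_n$. This changes each $\theta_F$ by $O(1/n)$, keeps $\theta_0$ bounded, and gives $EZ=0$. It is enough to treat subsequences along which the scaled moments converge. By (10), their limits satisfy
$$a=\frac w{1-w}>0,\qquad b=\frac{2\{2w^2+(1+w)u\}}{(1-w)(1-2w-u)}>0,$$
and (11) gives (14). Take the feature graphon from Lemma 7 and add $p_n-p$ to $\Psi$. Call its law $\mu_n$.

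We generate $\mu_n$ by a process of the kind in Lemma 5. The state of a pair consists of its truncated mark counts and one bit. Start with the private marks and independent fair bits, and proceed in three stages.

1. During one unit of time, let the features arrive.
2. For time $\log^2n$, resample each bit at unit rate from Bernoulli$\{\Psi(N_e)\}$.
3. For time $\log^2n$, resample each pair's counts at unit rate from the uniform distribution $\mathcal U$.

The one-pair marginal stays bounded below by regularity. The scaled moments are bounded in the first stage by the expansion (15), and independent updates of pairs keep them bounded. At each time the array extends to an infinite exchangeable one, so $a,b\succeq0$. The final law differs from $\mu_n\otimes\mathcal U^\otimes$ by $O\{n^2\exp(-\log^2n)\}$.

Lemma 5 therefore provides a local Gibbs law $q$ within $o(1)$ of $\mu_n\otimes\mathcal U^\otimes$. The law $\nu\otimes\mathcal U^\otimes$ differs negligibly from a local Gibbs law $q'$ on the same alphabet. We may use a common cutoff and the common base $\pi=\text{Bernoulli}(p_n)\otimes\mathcal U$.

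The three-vertex scaled moments of $q$ and $q'$ differ by $O(1/n)$. By (10), so do their three-vertex coefficients. Their four-vertex scaled moments differ by $o(1)$, and both have $EZ\to0$. The symmetrized Kullback–Leibler divergence is
$$D(q\|q')+D(q'\|q)=E_q(H-H')-E_{q'}(H-H').$$
The edge terms and four-vertex terms contribute $o(1)$. The three-vertex terms contribute $n\cdot O(1/n)\cdot O(1/n)$. Larger patterns contribute $o(1)$ by Lemmas 2(d) and 3(b). Pinsker's inequality now gives $\|\nu-\mu_n\|_{\rm TV}\to0$. ∎

*Proof of Theorem 2(ii).* Here $a=w/(1-w)\in(-1,0)$. Fix $l$. Let $\mathcal E$ be the event that the first $l$ nodes satisfy two conditions:

- their degrees and codegrees lie within $n^{5/6}$ of $np$ and $np^2$;
- the sample variance of their degrees is at most $(1+a/2)n\sigma^2$.

Under the phase, Lemmas 2 and 3 show that the empirical variance of all $n$ degrees, divided by $n\sigma^2$, tends to $1+a$ in probability. They also give $E(n^{1/2}d_1)^4=O(1)$. Exchangeability and Lemma 1 then imply $\liminf\nu_{n,p}(\mathcal E)\ge1-O(1/l)$.

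Under any graphon model, condition on $f$ and $\xi_1,\dots,\xi_l$. The vectors $(A_{1j},\dots,A_{lj})$, for $j>l$, are then independent and identically distributed.

If one of their first or second moments differs from that of independent Bernoulli$(p)$ variables by more than $2n^{-1/6}$, Hoeffding's inequality gives $\mathcal E$ probability $o(1)$. Otherwise their covariance is $\sigma^2I+o(1)$. The central limit theorem for convex sets and Anderson's inequality then bound the probability of $\mathcal E$ by
$$\operatorname{pr}\{\chi^2_{l-1}\le(1+a/2)(l-1)\}+o(1),$$
uniformly over graphon models. Letting $l\to\infty$ completes the proof. ∎

*Proof of Theorem 1 and Corollary 1.* We use Theorems 4.2 and 6.2 of Chatterjee & Diaconis (2013). They apply if $\beta_2,\dots,\beta_k\ge0$ or if $\sum_l|\beta_l|e_l(e_l-1)<2$. They state that the cut distance from $A$ to the finite set of constant maximizers of $L$ tends to zero in probability.

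We strengthen this to control of all degrees and codegrees, by an argument of the kind used by Bresler et al. (2024). Condition on the graph without node $i$, and suppose it is within cut distance $\delta$ of a maximizer $p$. By the counting lemma, a row $i$ with density $x$ has conditional log weight $nR_p(x)+O(\delta n+1)$, where
$$R_p(x)=\sum_l\beta_l\sum_{v\in H_l}x^{\deg v}p^{e_l-\deg v}.$$

The function $R_p-I$ is uniquely maximized at $p$. For nonnegative interactions, use $z^d-1\le(d/e)(z^e-1)$, which is strict for $0<d<e$ and $z\ne1$. Unless the model is Erdős–Rényi, this gives, for $x\neq p$,
$$(R_p-I)(x)-(R_p-I)(p)<2\{L(x)-L(p)\}\le0 .$$
Under the smallness condition, both $L$ and $R_p-I$ are strictly concave and stationary at $p$, and $|w|<1/2$. Thus $p$ is unique and stable.

Under the row law with weights $\exp\{nR_p(x)\}$, the row is uniform given its density. Its density is close to $p$, and its overlap with any fixed row is close to the product of the two densities, except with exponentially small probability. For small $\delta$, the factor $\exp\{O(\delta n)\}$ does not affect this conclusion. A union bound shows that $\nu_n$ is within $o(1)$ of a mixture of its phases at the maximizers. Corollary 1 now follows from Theorem 2.

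Theorem 1 is trivial if all interactions vanish. Otherwise (2) gives $w>0$, $u\ge0$ and $\theta_\diamond\ge0$, together with
$$\theta_\square+x_0\theta_\diamond=\sigma^4\sum_l\beta_lp^{e_l-4}\{\mathrm{inj}(\square,H_l)-\mathrm{inj}(\diamond,H_l)\}\ge0 .$$
The assumption $L''(p)<0$ then makes each maximizer stable, and (3) holds. Each phase is therefore approximated by a graphon model, and a mixture of graphon models is again a graphon model. ∎
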